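# A Tower-of-Exponentials Gap between Funnel and Filter Methods with Box Trust Regions in Grey-Box Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trust-region (TR) funnel methods for grey-box optimisation replace a filter by one non-increasing bound on the reduced-model (RM) error. They have been reported to perform comparably with TR filter methods. We show how far this comparison can fail. We consider first-order Taylor RMs, the standard Armijo test and exact arithmetic, and count the iterations needed to approach a minimiser with the stopping test switched off. For every choice of tuning constants, we construct smooth problems with $d+2$ black-box inputs whose Karush–Kuhn–Tucker (KKT) points are all global minimisers or strict saddles. From a uniformly random start in a specified box, the filter method with switching exponent at least one needs $O(d)$ iterations on average. With a box TR, the funnel method needs a tower of $2d-2$ exponentials from almost every such start, and we prove an upper bound of the same height. With a Euclidean TR, its expected iteration count is already infinite for three inputs.

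**Keywords:** grey-box optimisation; trust-region method; funnel; filter; saddle points; lower bounds

## 1. Introduction

Process models often combine algebraic (glass-box) equations with simulated (black-box) units. TR methods optimise such models by replacing each simulator with a local RM and solving a TR subproblem (TRSP). An acceptance rule must then weigh the change in objective against the error of the RM.

The TR filter method of Eason and Biegler [2][3] does this with a list of objective and infeasibility pairs, following filter methods for nonlinear programming [4]. A funnel [5][6] stores only an upper bound on infeasibility, called its width. Hameed et al. [1] introduced a funnel into the Eason–Biegler framework. They gave a global convergence analysis and found comparable, often better, performance on seven test problems. It is natural to ask whether their results can be strengthened to a guarantee that the funnel is never much slower than the filter.

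Existing complexity theory does not answer this question. The upper bound for a trust-funnel method in [7] and the oracle lower bounds in [8][9] concern the first approximately critical point, which may be a saddle. They do not measure how passing a saddle affects the rest of a run.

The closest earlier work is that of Du et al. [10]. They built a chain of saddles on which gradient descent needs exponentially many iterations, because each saddle is approached more closely than the last. We borrow this chain structure. Two other ingredients are familiar. Linearised steps in a tube of width $\phi$ around a curved constraint have length $O(\sqrt{\phi})$, and old acceptance information can obstruct progress, which is why IPOPT may reset its filter [11].

Our contribution is a feedback loop between these effects. Passing near a saddle narrows the funnel permanently. The narrow funnel forces many short steps, and those steps bring the iterate far closer to the next saddle. With a box TR and Taylor RMs, each further variable adds two exponentials to the iteration count. A filter with switching exponent at least one accepts every step on the same problem. To our knowledge, neither this gap nor an infinite expected running time has previously been shown for a funnel method.

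Section 2 states the algorithms, Section 3 constructs the problems, and Section 4 gives the results. Section 5 discusses their scope. All proofs are in Appendix A.

## 2. Trust-Region Funnel and Filter Framework

We need only grey-box problems of the form

$$\min_{x=(w,y)} f(x)\quad\text{s.t.}\quad y=t(w),\quad w\in W, \tag{1}$$

where $f$ is explicit, $W$ is a box and $t$ is the black box. The infeasibility measure is $\theta(x)=\|y-t(w)\|_2$.

### 2.1 Trust-Region Subproblem

We use the first-order Taylor RM. Given an iterate $x$ and a radius $\Delta$, the trial point $x^+=x+s$ solves

$$\min f(x^+)\quad\text{s.t.}\quad y^+=t(w)+\nabla t(w)^T(w^+-w),\quad w^+\in W,\quad \|s\|\le\Delta. \tag{2}$$

Thus $\theta(x^+)$ is the RM error. The norm in (2) and in the radius updates is either Euclidean, the default in [1], or the maximum norm, as in [4][6]. We call the latter a *box TR*.

Resetting $y$ to $t(w)$ shows that the compatibility check of [1] is passed whenever

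$$\theta(x)\le\kappa_\Delta\Delta\min\{1,\kappa_\mu\Delta^\mu\}. \tag{3}$$

We prove that (3) always holds in our examples, so restoration is never called. The criticality measure is

$$\chi(x)=\max\{-\nabla f(x)^Tv:\ v_y=\nabla t(w)^Tv_w,\ w+v_w\in W,\ \|v\|_\infty\le1\}.$$

### 2.2 Funnel Mechanism and Trust-Region Update

Let $\phi$ be the funnel width. Steps are classified by the switching condition

$$f(x)-f(x^+)\ge\delta\,\theta(x)^{\gamma_s}. \tag{4}$$

- **$f$-type step:** (4) holds and $\theta(x^+)\le\phi$. The step is accepted and $\Delta^+=\max\{\gamma_e\|s\|,\Delta\}$.
- **$\theta$-type step:** (4) fails and $\theta(x^+)\le\tau\phi$. The step is accepted and
$$\phi^+=(1-\kappa_f)\theta(x^+)+\kappa_f\phi. \tag{5}$$
A ratio test sets $\Delta^+$ to $\gamma_c\|s\|$, $\Delta$ or $\max\{\gamma_e\|s\|,\Delta\}$. We use only that it does not select the first value when $\theta(x^+)\le(1-\eta_1)\theta(x)$.
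- **Rejected step:** in all other cases $x$ is kept and $\Delta^+=\gamma_c\|s\|$.

These are the rules of [1] with one change. Condition (15) of [1] also requires an $f$-type step to reduce $f$ by $\eta\Delta$, for a fixed $\eta>0$. That condition rejects every step of the linear problem $\min\{\eta y/2: y=w,\ 0\le w\le1\}$ started at $w=y=1$. We therefore use the standard Armijo test [6], which asks for a fraction of the predicted decrease. It holds automatically because (2) uses the exact objective.

### 2.3 Filter Mechanism

The filter method uses the same TRSP, switching condition and radius updates. It accepts $x^+$ if

$$\theta(x^+)\le(1-\lambda_\theta)\theta(x')\quad\text{or}\quad f(x^+)\le f(x')-\lambda_f\theta(x') \tag{6}$$

holds for $x'=x$ and for every $x'$ in the filter. The filter starts empty, and $x$ is added to it when an accepted step violates (4).

### 2.4 Tuning Constants

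We allow any values

$$\gamma_c,\eta_1,\tau,\kappa_f,\kappa_\Delta,\mu,\lambda_\theta\in(0,1),\qquad \gamma_e>1,\qquad \gamma_s>\tfrac12,\qquad \delta,\kappa_\mu,\lambda_f,\phi^{(0)}>0.$$

These ranges contain those of [1]. We take $\Delta^{(0)}\ge3$. This only fixes the unit of length, since rescaling $x$ changes just $\delta$, $\kappa_\mu$, $\lambda_f$ and $\phi^{(0)}$ in this list.

## 3. Test Problem

Fix even $C^\infty$ functions $\psi_1,\psi_2:\mathbb R\to[0,1]$ that are non-decreasing on $[0,\infty)$ and satisfy $|\psi_i'|\le9$. The function $\psi_1$ rises from 0 to 1 on $[\frac18,\frac14]$, and $\psi_2$ does so on $[\frac34,\frac78]$. For an odd integer $n\ge3$, let

$$G(\xi,v)=(1-\psi_1(\xi))\frac{v^2}{2}+\psi_1(\xi)\frac{v^{n+1}}{n(n+1)}+20\,\psi_2(\xi)v^2 .$$

The black-box inputs are $w=(a,u_0,\dots,u_d)\in W=[-1,1]^{d+2}$, where $d\ge1$. With $u_{-1}=1$, put

$$Q(u)=\sum_{j=0}^dG(u_{j-1},u_j),\qquad V(u)=\tfrac12\|u\|_2^2-Q(u).$$

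The Hessian of $V$ is tridiagonal with uniformly bounded entries. Hence some $H\ge1$, independent of $d$ and $n$, bounds every $|\partial_jV|$ and $\|\nabla^2V\|_2$ on the cube. Define

$$\bar\eta=\max\{\eta_1,\lambda_\theta\},\qquad \omega=\min\Big\{\tfrac12,\ \gamma_c,\ \sqrt{\kappa_f},\ \sqrt{(1-\bar\eta)/2}\Big\},\qquad \kappa_0=\tfrac12\kappa_\Delta\min\{1,\kappa_\mu\},$$

$$\alpha=\tfrac14\gamma_c^2\tau\min\{\kappa_0,\ \phi^{(0)},\ 1/\delta,\ 1/\lambda_f\},\qquad \beta=(1-\bar\eta)\alpha/32 .$$

Problem $\mathcal P(d,n)$ is (1) with

$$t(w)=\Big(\frac\alpha2a^2,\ \frac\beta2\|u\|_2^2,\ \frac\beta HV(u)\Big),\qquad f(w,y)=\frac12\|w\|_2^2+\frac\omega\alpha y_1-\frac1\beta y_2+\frac H\beta y_3. \tag{7}$$

Its objective on the feasible set is

$$F(w)=f(w,t(w))=\tfrac12(1+\omega)a^2+V(u).$$

The data are smooth, their second derivatives are bounded independently of $d$, and the active constraint gradients are always linearly independent. The global minimisers are the points with $a=0$ and all $|u_j|=1$. Every other KKT point has a feasible direction of curvature $-39$ (Lemma 1).

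The set $X_0$ of starting points is given by

$$\tfrac12\le a\le1,\qquad \tfrac14\le u_0\le\tfrac34,\qquad 0<|u_j|\le\tfrac1{400}\ \ (1\le j\le d),\qquad y=t(w).$$

The variables $u_0,u_1,\dots$ move to their bounds in turn, with a saddle between successive moves. Near a saddle, the decaying variable $a$ dominates. Its black-box term is convex, so the RM underestimates it and $f$ approaches the saddle value from below. These steps are $\theta$-type and narrow the funnel.

The variable $u_j$ must then cross $[\frac14,\frac34]$ in short steps. With a box TR, many of those steps replace $u_{j+1}$ by $u_{j+1}^n/n$, which places the iterate much closer to the next saddle. The filter method visits this interval at most once.

## 4. Iteration Complexity

Let $N_{\rm filter}$ and $N_{\rm funnel}$ count the iterations until $w$ is first within maximum-norm distance $\frac12$ of a local minimiser. The stopping test is switched off, except in Corollary 2. Each iteration evaluates the black box. We write $\exp_m$ for the $m$-fold iterated exponential, with $\exp_0$ the identity, and set $\zeta=\min_{j\ge1}|u_j^{(0)}|$.

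**Theorem 1.** (Filter) *Let $\gamma_s\ge1$ and use either norm. On every $\mathcal P(d,n)$ and from every start in $X_0$, the filter method accepts all trial steps, converges to a global minimiser and satisfies*

$$N_{\rm filter}\le1+n\sum_{j=1}^d\log\big(1/|u_j^{(0)}|\big).$$

**Theorem 2.** (Funnel) *For any tuning constants, there are $n$ and $C$, independent of $d$, such that the following hold on $\mathcal P(d,n)$ from every start in $X_0$.*

*(a) With a box TR, for every $d\ge1$,*

$$\exp_{2d-2}\big(1/|u_1^{(0)}|\big)\ \le\ N_{\rm funnel}\ \le\ \exp_{2d-2}\big(\zeta^{-C}\big).$$

*(b) With a Euclidean TR and $d=1$, we have $N_{\rm funnel}\ge1/|u_1^{(0)}|$.*

In these runs every trial point satisfies $\theta(x^+)\le\tau\phi^{(0)}$. The initial width would therefore admit every step, and all rejections result from its later reduction.

**Corollary 1.** (Random starts) *Take $n$ from Theorem 2 and draw $w^{(0)}$ uniformly from the starting box. If $\gamma_s\ge1$, then $\mathbb E N_{\rm filter}\le1+7nd$. For the funnel method, $\mathbb E N_{\rm funnel}=\infty$ in either norm when $d=1$. With a box TR and $d\ge2$, even $\mathbb E\log\log N_{\rm funnel}=\infty$.*

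A stopping test shortens the funnel run only by ending it far from every minimiser. This is why Theorem 2 is consistent with polynomial bounds for approximate criticality.

**Corollary 2.** (Finite tolerances) *Take $n$ from Theorem 2, use a box TR, and stop when $\theta\le\epsilon$ and $\chi\le\epsilon$. If $1\le j\le d$ and $\epsilon\ge1/\exp_{2j-2}(400)$, the funnel method stops with $|u_i|\le\frac1{30}$ for all $i\ge j$. If $\gamma_s\ge1$ and $\epsilon<\zeta^{2n}/3$, the filter method does not stop before iteration $N_{\rm filter}$.*

One might try to avoid the problem by narrowing the funnel more slowly. No polynomial rate suffices.

**Theorem 3.** (Slowly narrowing funnels) *Let $b>0$, $\gamma_s\ge1$ and $\tau\le\kappa_f=2^{-b}$. Use a box TR, and replace (5) by the rule that the width after $m$ steps of $\theta$-type is $\phi^{(0)}(m+1)^{-b}$. There is an $n$, independent of $d$, such that $N_{\rm funnel}\ge\exp_d(1)$ on $\mathcal P(d,n)$ from every start in $X_0$.*

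## 5. Conclusions and Recommendations

The comparable performance observed in [1] cannot be extended to a general guarantee for Taylor RMs. In either norm, the funnel method can have infinite expected cost where a filter method has finite expected cost. With a box TR, no tower of fixed height in the dimension bounds the funnel's cost, even when the filter's expected cost is linear.

The examples use exact arithmetic and the symmetry $u_j\mapsto-u_j$, so they do not predict typical performance. We make no claim for interpolation or Gaussian process RMs, or for the filter method with $\gamma_s<1$. The tower is proved only for a box TR.

The proofs suggest that a funnel should be allowed to widen after sufficient progress in the objective, as a filter implicitly does. Random perturbations, which are used against saddles in [10][12], are another possible safeguard. Whether a widening rule with a fixed number of stored scalars can match the filter in general is left open.

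## Appendix A: Proofs of the Iteration Bounds

### Definitions

The problem and both algorithms are invariant under sign changes of the $u_j$, so we assume that all $u_j^{(0)}>0$. In this appendix, $x^{(k)}$ is the iterate after $k$ *accepted* steps, with values $f^{(k)}$ and $\theta^{(k)}$. The symbols $\Delta$ and $\phi$ denote current values. We write $s_w=(s_a,s_u)$, and $s_j$ for the step in $u_j$.

**Definition 1** (Stage). *A point is in stage $j\in\{0,\dots,d\}$ if $u_i=1$ for $i<j$, $0<u_j<1$, and $0<u_i\le\frac1{400}$ for $i>j$. It is in stage $d+1$ if all $u_i=1$.*

**Definition 2** (Full and Clipped Steps). *The full step is $p=\Pi_W(w-\nabla F(w))-w$, where $\Pi_W$ is projection onto $W$. The clipped step is obtained by projecting each entry of $p$ onto $[-\Delta,\Delta]$.*

### Properties of the Test Problem

**Lemma 1.** (KKT points and full steps)

*(a) If $|u_{j-1}|=1$ and $u_j\ge0$, then $\partial_jF\le-3u_j$.*

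*(b) The local minimisers are the points with $a=0$ and all $|u_j|=1$, and they are global. Every other KKT point has an index $j$ with $u_j=0$ and $\partial_j^2F=-39$.*

*(c) In stage $j\le d$, the full step changes only $a$, $u_j$ and, if $j<d$, $v=u_{j+1}$. It acts by*

$$a\mapsto-\omega a,\qquad u_j\mapsto\min\{1,\,40u_j+u_j^n/n\},\qquad v\mapsto v'\in[v^{2n},41v].$$

*Moreover, $v'=v$ if $u_j\le\frac18$, $v'\le v$ if $u_j\le\frac34$, and $v'=v^n/n$ if $\frac14\le u_j\le\frac34$. In stage $d+1$, only $a$ changes.*

**Proof.** We have

$$\partial_vG(\xi,v)=(1-\psi_1(\xi))v+\psi_1(\xi)v^n/n+40\psi_2(\xi)v.$$

For $\xi\ge0$, we also have $\partial_\xi G\ge-\frac92v^2$, and $\partial_\xi G=0$ when $\xi\le\frac18$ or $\xi\ge\frac78$.

Under the assumptions of (a),

$$-\partial_jF=39u_j+u_j^n/n+\partial_\xi G(u_j,u_{j+1}),$$

with the last term absent if $j=d$. That term vanishes for $u_j\le\frac18$ and is at least $-\frac92\ge-36u_j$ otherwise. This proves (a).

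A KKT point has $a=0$. If $j$ is its first index with $|u_j|<1$, then (a) and symmetry give $u_j=0$, where $\partial_j^2F=-39$. The remaining candidates have equal objective values, and a global minimiser exists. This proves (b).

For (c), the full step sends $u_i$ to the projection of $\partial_iQ$ onto $[-1,1]$. For $i<j$ we have $\partial_iQ\ge40$, and for $i>j+1$ we have $\partial_iQ=u_i$. Next, $\partial_jQ$ equals $40u_j+u_j^n/n$ if $u_j\le\frac18$ and exceeds 1 otherwise. Finally, $v'=\partial_vG(u_j,v)$, and $v^n/n\ge v^{2n}$ because $v\le\frac1{400}$. ∎

**Lemma 2.** (Trial points) *Every trial point satisfies*

$$f(x^+)=F(w)+\nabla F(w)^Ts_w+\tfrac12\|s_w\|_2^2, \tag{A1}$$

$$\max\Big\{\frac\alpha2s_a^2,\ \frac\beta2\|s_u\|_2^2\Big\}\le\theta(x^+)\le\frac\alpha2s_a^2+\beta\|s_u\|_2^2. \tag{A2}$$

*If $s_u$ has at most two non-zero entries, then*

$$\theta(x^+)\le\alpha\|s_w\|_\infty^2\le4\alpha\le\min\{\kappa_0,\tau\phi^{(0)}\}. \tag{A3}$$

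*If $\theta(x)\le\kappa_0\min\{\Delta,1\}^2$, then (3) holds. If, in addition, $x$ is in a stage, then $s_w$ is the clipped step for a box TR, and it is the full step in either norm when $\Delta\ge3$.*

**Proof.** Substituting the RM into (7) gives (A1). The RM errors in the first two outputs are $\frac\alpha2s_a^2$ and $\frac\beta2\|s_u\|_2^2$. The error in the third has magnitude at most $\frac\beta2\|s_u\|_2^2$. This gives (A2) and (A3). Condition (3) follows from the definition of $\kappa_0$.

Without the bounds on $s_y$, the box TRSP is separable and strictly convex in $s_w$, and its solution is the clipped step. This step changes at most two of the $u_i$, so

$$\|s_y\|_\infty\le\theta(x)+\alpha\|s_w\|_\infty\le\tfrac12\Delta+\tfrac18\Delta.$$

The omitted bounds therefore hold. The full step minimises (A1) over $W$ and satisfies $\|p\|_2<2$ and $\|s_y\|_2\le\frac12+2\alpha<1$. It therefore lies in any TR of radius at least 3. ∎

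Each entry $s_i$ of a clipped or full step lies between 0 and $-\partial_iF$. Its contribution to the decrease in (A1) therefore satisfies

$$-\partial_iF\,s_i-\tfrac12s_i^2\ \ge\ \tfrac12|\partial_iF|\,|s_i|\ \ge\ \tfrac12s_i^2. \tag{A4}$$

When $a$ takes its full step, (A1) becomes

$$f^{(k+1)}=U^{(k+1)}-\tfrac12\omega(1+\omega)(a^{(k)})^2, \tag{A5}$$

where $U^{(k+1)}=V(u^{(k)})+\nabla V(u^{(k)})^Ts_u+\frac12\|s_u\|_2^2$.

### Progress of the Filter Method

**Lemma 3.** (Full steps gain more than predicted) *A full step from a point in a stage satisfies $U^{(k+1)}-V(u^{(k+1)})\ge\|p_u\|_2^2$.*

**Proof.** The left side is the Taylor remainder $Q(u+p_u)-Q(u)-\nabla Q(u)^Tp_u$. In stage $d+1$ both sides vanish. In stage $j\le d$, only $G(1,u_j)$ and $G(u_j,v)$ contribute, because $v=u_{j+1}$ remains below $\frac{41}{400}<\frac18$. The first term contributes at least $20p_j^2$, which settles $j=d$. For the second term there are three cases.

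- If $u_j+p_j\le\frac18$, then $p_{j+1}=0$ and the term contributes zero.
- If $u_j\ge\frac78$, the term equals $20v^2$ plus a convex function of $v$. It contributes at least $20p_{j+1}^2$.
- Otherwise $p_j\ge\frac1{10}$ by Lemma 1(c). We use $0\le G\le21v^2$, $|\partial_\xi G|\le185v^2$, $|\partial_vG|\le41v$ and $|p_{j+1}|\le40v$. The contribution is at least $-1846v^2\ge p_{j+1}^2-3446v^2$, and $3446v^2<0.03<19p_j^2$.

The claim follows in each case. ∎

**Proof of Theorem 1.** Consider the sequence of full steps. By Lemma 1(c), stage 0 takes one step. For $j\ge1$, the variable $u_j$ changes at most once before stage $j$, namely in the last step of stage $j-1$. It therefore starts stage $j$ at a value of at least $(u_j^{(0)})^{2n}$ and grows by a factor of at least 40 per step until it reaches 1. The stage takes at most

$$1+\frac{2n\log(1/u_j^{(0)})}{\log40}\le n\log(1/u_j^{(0)})$$

steps. Also $a^{(k)}\to0$. By Lemma 2, it remains to show that the filter accepts this sequence and never reduces the radius.

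The first step is $f$-type, since $\theta^{(0)}=0$ and $f$ decreases. In particular, $x^{(0)}$ does not enter the filter.

Let $1\le i\le k$. Write $P_l=\|u^{(l+1)}-u^{(l)}\|_2^2$, $S=P_{i-1}+P_k$ and $A=(a^{(i-1)})^2$. Lemma 3 and (A4) show that $V(u^{(l)})$ is non-increasing and that $U^{(i)}-U^{(k+1)}\ge P_{i-1}+\frac12P_k$. Hence (A5) and (A2) give

$$f^{(i)}-f^{(k+1)}\ge\tfrac12(S-A),\qquad \tfrac12\alpha A\le\theta^{(i)}\le\tfrac98\alpha A+\beta S,\qquad \theta^{(k+1)}\le\omega^2\theta^{(i)}+\beta P_k.$$

The choices of $\omega$ and $\beta$ then yield

$$P_k\le8A\quad\Longrightarrow\quad\theta^{(k+1)}\le(1-\bar\eta)\theta^{(i)}. \tag{A6}$$

If instead $P_k>8A$, then $S>8A$ and $\theta^{(i)}\le\alpha S/4$. Therefore

$$f^{(i)}-f^{(k+1)}\ge S/4\ge\theta^{(i)}/\alpha\ge\max\{\lambda_f,\delta\}\,\theta^{(i)}.$$

In both cases (6) holds for $x'=x^{(i)}$, so the step is accepted.

Now take $i=k$. In the first case, the ratio test does not reduce the radius. In the second case, (4) holds because $\theta^{(k)}\le1$ and $\gamma_s\ge1$, so the step is $f$-type. ∎

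### Narrowing of the Funnel

Lemmas 4–7 concern the funnel method with a box TR. Their constants $c$, $C$, $C_i$ and $\Lambda_*$ are positive and independent of $d$, $n$ and the start. We take $\Lambda_*$ sufficiently large. By (5), a $\theta$-type step satisfies

$$\max\{\kappa_f\phi,\ \theta(x^+)\}\le\phi^+\le q\phi,\qquad q=\kappa_f+(1-\kappa_f)\tau<1.$$

**Lemma 4.** (Invariants) *Suppose $x^{(0)},\dots,x^{(k-1)}$ are in stages. On arrival at $x^{(k)}$, and after every rejection there if $x^{(k)}$ is also in a stage,*

$$\phi\ge\max\{\theta^{(k)},\ \kappa_f^k\phi^{(0)}\},\qquad \theta^{(k)}\le\kappa_0\min\{\Delta,1\}^2, \tag{A7}$$

$$a^{(k)}=(-\omega)^ka^{(0)},\qquad \Delta\ge(1+\omega)|a^{(k)}|. \tag{A8}$$

*Each rejection leaves $\Delta^2\ge4\phi/\phi^{(0)}$. The total number of iterations so far is at most $C(k+1)$.*

**Proof.** We use induction over all iterations. The claims hold initially. Lemma 2 shows that the next trial step is the clipped step, and (A8) shows that its $a$-entry is not clipped. The first inequality of (A7) is preserved by the acceptance and width rules.

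After an acceptance, $\Delta^+\ge\gamma_c\|s_w\|_\infty$. Together with (A3), this gives the second inequality of (A7). It also gives (A8), since $\|s_w\|_\infty\ge(1+\omega)|a^{(k)}|$ and $\omega\le\gamma_c$.

A rejection implies $\tau\phi<\theta(x^+)\le\alpha\|s_w\|_\infty^2$. Hence

$$(\Delta^+)^2\ge\frac{\gamma_c^2\tau\phi}{\alpha}\ge\frac{4\phi}{\min\{\kappa_0,\phi^{(0)}\}}.$$

Since $\theta^{(k)}\le\min\{\phi,\kappa_0\}$, (A7) is preserved. So is (A8), because $(\Delta^+)^2\ge4\kappa_f^k\ge4\omega^{2k}$.

After $R$ rejections in total, $\frac12\omega^k\le\Delta\le\Delta^{(0)}\gamma_e^k\gamma_c^R$. This bounds $R$ by a constant times $k+1$. ∎

**Definition 3** (Deep Entry). *Let $x^{(k_j)}$ be the first iterate in stage $j$, where $1\le j\le d$, with all earlier iterates in earlier stages. Its depth is $\Lambda_j=\log(1/u_j^{(k_j)})$. The entry is deep if $\Lambda_j\ge\max\{\Lambda_*,k_j^2\}$.*

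**Lemma 5.** (Narrowing near a saddle) *Suppose stage $j$ has a deep entry, and let $K=\lfloor\Lambda_j/(2\log(41/\omega))\rfloor$. The iterates $x^{(k_j)},\dots,x^{(K)}$ are in stage $j$ with $u_j\le\frac1{30}$, and at least $K/2$ of the steps between them are $\theta$-type. With $\ell=\exp(-2c\Lambda_j)$, every later accepted step satisfies $\|s_u\|_2\le\ell$. Moreover, $\theta^{(K)}\le\ell$ and $\chi(x^{(K)})\le\ell$.*

**Proof.** A step multiplies $u_j$ by at most 41, and the later variables stay fixed while $u_j\le\frac18$. By induction, for $k_j\le k\le K$,

$$u_j^{(k)}\le41^k\exp(-\Lambda_j)\le\omega^k\exp(-\Lambda_j/2)\le|a^{(k)}|/30. \tag{A9}$$

In stage $j$ with $u_j\le\frac18$, there is a constant $V_j$ such that

$$V(u)=V_j-\frac{39}2u_j^2-\frac{u_j^{n+1}}{n(n+1)},\qquad |\partial_jV|\le40u_j.$$

Hence $V_j-820(u_j^{(k)})^2\le U^{(k+1)}\le V_j$. For $k_j<k<K$, equations (A5) and (A9), with $\omega\le\frac12$, give

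$$f^{(k+1)}-f^{(k)}\ge\frac{(1+\omega)(1-\omega^2)}{2\omega}(a^{(k)})^2-820(u_j^{(k)})^2\ge\Big(1-\frac{820}{900}\Big)(a^{(k)})^2>0.$$

These steps violate (4), so they are $\theta$-type. There are $K-k_j-1\ge K/2$ of them, since $k_j\le\sqrt{\Lambda_j}$.

From then on $\phi\le q^{K/2}\phi^{(0)}$. By (A2), accepted steps satisfy $\|s_u\|_2^2\le2\phi/\beta$, and (A7) gives $\theta^{(K)}\le\phi$. At $x^{(K)}$, only $a$ and $u_j$ offer feasible first-order descent. Therefore

$$\chi(x^{(K)})\le\tfrac32|a^{(K)}|+40u_j^{(K)}\le3\omega^K.$$

All three bounds decay exponentially in $\Lambda_j$, which defines $c$. ∎

**Lemma 6.** (Length of a stage) *After a deep entry into stage $j$, the first iterate outside that stage has index $k_{j+1}\le\exp(C\Lambda_j)$.*

**Proof.** Put $\varrho=\exp(-\Lambda_j)$, $M=\|\nabla_yf\|_2$ and $\gamma=\min\{1,\gamma_s\}>\frac12$. Throughout the stage, $u_j\ge\varrho$. Consider an accepted step that does not reach $u_j=1$. Either $s_j=\Delta$ or $s_j\ge39u_j$, so $s_j\ge\min\{\Delta,\varrho\}$.

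Suppose this step is $\theta$-type. Lemma 1(a) and (A4) give $F(w)-f(x^+)\ge u_js_j$. Also $F(w)-f(x)\le M\theta(x)$. Since (4) fails, (A7) yields

$$u_js_j\le(M+\delta)\,\theta(x)^\gamma\le(M+\delta)\,\Delta^{2\gamma}. \tag{A10}$$

If $s_j=\Delta$, then $\Delta^{2\gamma-1}\ge\varrho/(M+\delta)$. Thus in either case $s_j\ge\varrho^{C_1}$, and (A10) gives $\theta(x)\ge\varrho^{C_2}$. Such a step therefore leaves

$$\Delta^+\ge\gamma_c\varrho^{C_1},\qquad \phi^+\ge\kappa_f\theta(x)\ge\kappa_f\varrho^{C_2}.$$

On entry, Lemma 4 and $k_j\le\sqrt{\Lambda_j}$ give $\phi\ge\varrho$ and $\Delta\ge\varrho$. An $f$-type step reduces neither quantity. A rejection keeps $\phi$ and leaves $\Delta^2\ge4\phi/\phi^{(0)}$.

It follows that $\phi$ and $\Delta$ stay above a fixed power of $\varrho$ throughout the stage. Every accepted step except possibly the last advances $u_j$ by at least $\varrho^{C_3}$. Lemma 4 excludes an infinite run of rejections, so $k_{j+1}\le k_j+1+\varrho^{-C_3}$. ∎

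**Lemma 7.** (Growth of the depth) *If stage $j<d$ has a deep entry, then $x^{(k_{j+1})}$ is a deep entry into stage $j+1$, and*

$$\exp_2(c\Lambda_j)\le\Lambda_{j+1}\le(2n)^{\exp(C\Lambda_j)}\log(1/\zeta).$$

**Proof.** Write $v=u_{j+1}$. The iterate can leave stage $j$ only through $u_j=1$ or $v>\frac1{400}$. Since $v$ does not increase while $u_j\le\frac34$, either event requires $u_j$ to cross $[\frac14,\frac34]$. By Lemma 5, it does so in steps of length at most $\ell$.

Consider the accepted steps starting with $u_j$ in this interval. Their total advance in $u_j$ is at least $\frac12-\ell$. Each has $s_j=\Delta$, because the full step in $u_j$ is at least $\frac14>\ell$. Each either replaces $v$ by $v^n/n$ or is clipped and reduces $v$ by $\Delta=s_j$.

Steps of the second kind advance $u_j$ by at most $\frac1{400}$ in total. There are therefore at least $1/(4\ell)$ steps of the first kind, and each at least triples $\log(1/v)$. Any later step in the stage multiplies $v$ by at most 41. Hence

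$$\log\big(1/v^{(k_{j+1})}\big)\ge3^{1/(4\ell)}-k_{j+1}\log41. \tag{A11}$$

By Lemmas 5 and 6, the right side exceeds $\exp_2(c\Lambda_j)$, which exceeds $\Lambda_j$, $k_{j+1}^2$ and $\log400$. Thus the stage ends with $u_j=1$, and the next entry is deep.

For the upper bound, $v\ge\zeta$ at the start of stage $j$. By Lemma 1(c), each step multiplies $\log(1/v)$ by at most $2n$. ∎

### Iteration Counts

**Proof of Theorem 2.** Choose an odd $n\ge\max\{3,\Lambda_*,2/c\}$. In either norm, the first step is full. It is accepted as $f$-type, by (A3) and $\theta^{(0)}=0$. It gives $u_0=1$ and $u_1=(u_1^{(0)})^n/n$. Thus $k_1=1$, the entry into stage 1 is deep, and

$$n\log(1/u_1^{(0)})\le\Lambda_1\le2n\log(1/\zeta).$$

(a) By Lemma 7, all stages $1,\dots,d$ have deep entries. Put $L_j=c\Lambda_j/2$. Then $L_1\ge\log(1/u_1^{(0)})$ and

$$L_{j+1}\ge\tfrac c2\exp_2(2L_j)\ge\exp_2(L_j). \tag{A12}$$

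In stage $d$, the variable $u_d$ must move from at most $\frac1{30}$ to $\frac12$ in steps of length at most $\exp(-4L_d)$. Therefore

$$N_{\rm funnel}\ge\exp(L_d)\ge\exp_{2d-2}\big(1/u_1^{(0)}\big).$$

For the upper bound, put $\bar\Lambda_j=\max\{\Lambda_j,\log(1/\zeta)\}$. Lemmas 4, 6 and 7 give a constant $C'\ge1$, which may depend on $n$, such that

$$\bar\Lambda_{j+1}\le\exp_2(C'\bar\Lambda_j),\qquad N_{\rm funnel}\le\exp(C'\bar\Lambda_d).$$

The numbers $R_j=2C'\bar\Lambda_j$ satisfy $R_{j+1}\le\exp_2(R_j)$ and $R_1\le4nC'\log(1/\zeta)$. Hence $N_{\rm funnel}\le\exp_{2d-2}(\zeta^{-4nC'})$.

(b) Take $K$ from Lemma 5 with $j=1$. We show by induction that, in either norm, the first $K$ trial steps are full, are accepted and do not reduce the radius.

For $1\le k<K$, the growth estimate (A9) gives $\|p\|_\infty\le2|a^{(k)}|$ and $\|p_u\|_2^2\le2(a^{(k)})^2$. By (A3),

$$\theta(x^+)\le4\alpha\omega^{2k}\le\tau\kappa_f^k\phi^{(0)}\le\tau\phi,$$

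so the step is accepted. By (A6) with $i=k$, the radius is not reduced.

The iterates and widths therefore agree in the two norms up to index $K$. For $d=1$, inequality (A3) holds for every trial step. The proof of (A7) uses only (A3) and the update rules, so restoration is never called in the Euclidean run either. By (A2), the step bound of Lemma 5 applies to every later accepted step. As in (a), $N_{\rm funnel}\ge\exp(L_1)\ge1/u_1^{(0)}$. ∎

**Proof of Corollary 1.** For $j\ge1$, we have $\mathbb E\log(1/|u_j^{(0)}|)=1+\log400<7$, whereas $\mathbb E(1/|u_1^{(0)}|)=\infty$. Apply Theorems 1 and 2. ∎

**Proof of Corollary 2.** By Lemma 5 and (A12), the iterate $x^{(K)}$ of stage $j$ satisfies

$$\max\{\theta,\chi\}\le\exp(-L_j)\le1/\exp_{2j-2}(400).$$

Up to that iterate, $u_i\le\frac1{30}$ for all $i\ge j$.

Now consider a filter iterate in stage $j\le d$. If $u_j\le\frac78$, the direction that increases $u_j$ by $\frac18$ gives $\chi\ge\frac38u_j\ge\frac38\zeta^{2n}$, by Lemma 1(a). If $u_j>\frac78$ and $j<d$, then $\partial_{j+1}F\le-39u_{j+1}$, and increasing $u_{j+1}$ gives the same bound. In the remaining case, iteration $N_{\rm filter}$ has been reached. ∎

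**Proof of Theorem 3.** The new rule satisfies $\max\{\kappa_f\phi,\theta(x^+)\}\le\phi^+\le\phi$, so Lemma 4 remains valid. After a deep entry of depth $\Lambda$, the proof of Lemma 5 still gives at least $K/2$ steps of $\theta$-type. The step bound becomes $\ell=C\Lambda^{-b/2}$. We replace Lemma 6 by a polynomial bound, setting aside the last step of the stage.

Since $\gamma_s\ge1$, inequality (A10) shows that a $\theta$-type step with $s_j=\Delta$ has $s_j\ge u_j/(M+\delta)$. Hence every $\theta$-type step, and every step that is not clipped in $u_j$, multiplies $u_j$ by at least a fixed factor greater than one. There are $O(\Lambda)$ such steps.

Consequently $\phi\ge\phi^{(0)}(C\Lambda)^{-b}$ throughout the stage, and each rejection leaves $\Delta\ge D=(C\Lambda)^{-b/2}$. The radius is always at least $\exp(-2\Lambda)$. Indeed, this holds on entry, after each rejection and after each $\theta$-type step, and $f$-type steps do not reduce it.

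All other accepted steps are $f$-type with $s_j=\Delta$. At most $1/D$ of them have $\Delta\ge D$. Each of the rest multiplies the radius by $\gamma_e$, and only a $\theta$-type step can take the radius from at least $D$ to below $D$. Each stretch without $\theta$-type steps thus contains $O(\Lambda)$ of them. Altogether,

$$k_{j+1}=O\big(\Lambda^2+\Lambda^{b/2}\big).$$

The argument leading to (A11) is unchanged. It now gives a deep entry with $\Lambda_{j+1}\ge\exp(c'\Lambda_j^{b/2})$ for a constant $c'>0$. Choose an odd $n\ge\max\{3,\Lambda_*\}$, so that the first entry is deep, and put $B_j=\Lambda_j^{b/4}$. For large $\Lambda_*$, we have $B_1\ge3$ and $B_{j+1}\ge\exp(B_j)$. The step bound in stage $d$ then gives $N_{\rm funnel}\ge B_d\ge\exp_d(1)$. ∎

## References

[1] G. Hameed, T. Chen, A. del Rio Chanona, L. T. Biegler and M. Short. A trust-region funnel algorithm for grey-box optimisation. arXiv:2511.18998, 2025.

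[2] J. P. Eason and L. T. Biegler. A trust region filter method for glass box/black box optimization. *AIChE Journal* 62, 2016.

[3] J. P. Eason and L. T. Biegler. Advanced trust region optimization strategies for glass box/black box models. *AIChE Journal* 64, 2018.

[4] R. Fletcher, S. Leyffer and Ph. L. Toint. On the global convergence of a filter–SQP algorithm. *SIAM Journal on Optimization* 13, 2002.

[5] N. I. M. Gould and Ph. L. Toint. Nonlinear programming without a penalty function or a filter. *Mathematical Programming* 122, 2010.

[6] D. Kiessling, S. Leyffer and C. Vanaret. A unified funnel restoration SQP algorithm. arXiv:2409.09208, 2024.

[7] F. E. Curtis, D. P. Robinson and M. Samadi. Complexity analysis of a trust funnel algorithm for equality constrained optimization. *SIAM Journal on Optimization* 28, 2018.

[8] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming* 184, 2020.

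[9] W. Ou, A. Paudice and X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[10] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. *Advances in Neural Information Processing Systems* 30, 2017.

[11] A. Wächter and L. T. Biegler. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Mathematical Programming* 106, 2006.

[12] R.-A. Dragomir, X. Jiang, B. Sun and N. Boumal. A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494, 2026.
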